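\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Hs}{\overline{\H}}
\newcommand{\Ha}{\H_\perp}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\dimeff}{\dim_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\id}{id}

\title{A Short Proof of the Strict Generalisation Benefit\\ for Invariance in Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

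\begin{document}
\maketitle

\begin{abstract}
Averaging a kernel ridge regression predictor over a compact group lowers its test error when the target is invariant. Elesedy (2021) stated a lower bound on this improvement, made up of a noise term and a target term. That statement is false as printed, and its author later replaced the target term. We prove the corrected theorem, with the same constant, in a few lines: it follows by integrating a norm inequality in $\R^n$. We also show that no more of the printed bound can be proved. For every sample size $n\ge2$ and every regularisation parameter, the best universal coefficient of the target term is zero, and the printed coefficient of the noise term is optimal. The qualitative conclusion survives in full: the expected improvement is positive whenever the printed bound is positive.
\end{abstract}

\section{Introduction}
When a regression problem has a known symmetry, a trained model can be made to respect it by averaging its predictions along each orbit. This operation is called feature averaging. Elesedy and Zaidi~\cite{EZ} observed that it is an orthogonal projection in $L_2$, and they computed the resulting fall in test error for linear least squares. Elesedy~\cite{E21} carried the idea over to kernel ridge regression.

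The argument in~\cite{E21} is long. It decomposes the reproducing kernel Hilbert space (RKHS), expands several auxiliary kernels in eigenfunctions, and then applies matrix trace inequalities. It also contains an error. In his thesis~\cite{E23}, Elesedy thanks Shahine Bouabid and Jake Fawkes for reporting an error in the paper, and he states a corrected theorem.

In this work we prove the corrected inequality without any of these tools, by fixing the test point and integrating over it only at the end. We then determine how much of the printed statement is true.

\subsection{Summary of Contributions}
Let $f$ be the kernel ridge regression predictor, with regularisation parameter $\rho>0$, trained on $n$ examples with an invariant target $f^*$ and noise variance $\sigma^2$. Let $\bar f$ be its feature average and let $\Delta(f,\bar f)$ be the difference of their test errors. With notation recalled below, the main theorem of~\cite{E21}, Theorem~5 there, asserts that
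\begin{equation}\label{eq:printed}
 \E[\Delta(f,\bar f)]\ge
 \frac{\E[f^*(X)^2j^\perp(X,X)]+\sigma^2\dimeff(\Ha)}{(\sqrt nM_k+\rho/\sqrt n)^2}.
\end{equation}
\emph{We do not prove~\eqref{eq:printed}, because it is false.} Theorem~\ref{thm:main} is the corrected statement from~\cite[Section 1.2]{E23},
\begin{equation}\label{eq:correct}
 \E[\Delta(f,\bar f)]\ge\EE+
 \frac{\sigma^2\dimeff(\Ha)}{(\sqrt nM_k+\rho/\sqrt n)^2},
\end{equation}
where $\EE\ge0$ is the expected gap with noiseless labels. Our proof of~\eqref{eq:correct} needs only Fubini, Pythagoras, Cauchy--Schwarz and the formula for the predictor. The other assertions in~\cite[Theorem 5]{E21} are true, and follow from the short Lemma~\ref{lem:dim}.

Three further results, none of which is used to prove~\eqref{eq:correct}, concern the remainder of~\eqref{eq:printed}. Proposition~\ref{prop:optimal} shows that for $n\ge2$ the target term cannot be kept with any positive coefficient, and that the coefficient of the noise term cannot be raised. Proposition~\ref{prop:survives} shows that~\eqref{eq:printed} holds for $n=1$, and that it never predicts a strict benefit where there is none. Theorem~\ref{thm:spectral} sharpens~\eqref{eq:correct} using the spectrum of the kernel, which yields an explicit condition under which~\eqref{eq:printed} holds as printed.

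\section{Background and Preliminaries}
\subsection{Technical Setup and Assumptions}\label{sec:setup}
We work in the setting of~\cite{E21}.

\paragraph{Input Space, Group and Measure}
A compact, second countable, Hausdorff group $\G$, with Haar probability measure $\lambda$, acts measurably on a Polish space $\X$. The input distribution $\mu$ is a $\G$-invariant Borel probability measure with full support. We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm.

\paragraph{The Kernel and the RKHS}
Let $k$ be a measurable kernel on $\X$ with RKHS $\H$, and suppose $M_k=\sup_xk(x,x)<\infty$. Put $k_x=k(\cdot,x)$. The reproducing property $h(x)=\inner{h}{k_x}_\H$ gives $|k(x,y)|\le M_k$ and $\sup_x|h(x)|\le\sqrt{M_k}\norm{h}_\H$. Each $k_x$ is assumed continuous. Every $h\in\H$ is a uniform limit of linear combinations of the $k_x$, so it is continuous too. The last assumption is that, for all $x,y\in\X$,
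\begin{equation}\label{eq:switch}
 \int_\G k(gx,y)\dd\lambda(g)=\int_\G k(x,gy)\dd\lambda(g).
\end{equation}
Continuity, full support and~\eqref{eq:switch} play no part in the proof of~\eqref{eq:correct}.

\subsection{Invariance in Function Space}
A function $s$ is \emph{invariant} if $s(gx)=s(x)$ for all $g$ and $x$. For bounded measurable $h$, define
\[
 \O h(x)=\int_\G h(gx)\dd\lambda(g)\qquad\text{and}\qquad h^\perp=h-\O h.
\]
Right invariance of $\lambda$ makes $\O h$ invariant. The next observation is from~\cite{EZ}, and we include its proof.

\begin{lemma}\label{lem:pyth}
If $h$ is bounded and measurable and $s\in L_2(\mu)$ is invariant, then
\[
 \inner{h^\perp}{s}=0\qquad\text{and}\qquad\norm{h-s}^2-\norm{\O h-s}^2=\norm{h^\perp}^2.
\]
\end{lemma}
\begin{proof}
Invariance of $\mu$ and $s$ gives $\int h(gx)s(x)\dd\mu(x)=\inner{h}{s}$ for every $g$. Averaging over $g$ gives $\inner{\O h}{s}=\inner{h}{s}$, which is the first identity. Applied to the invariant function $\O h-s$, it gives the second by Pythagoras.
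\end{proof}

Thus $\O$ extends to an orthogonal projection on $L_2(\mu)$, for which we keep the same notation.

\section{Effective Dimension}
Let $\Hs$ consist of the invariant functions in $\H$, and let $\Ha=\{h\in\H:\O h=0\}$. Write $k_x^\perp=k_x-\O k_x$. The quantities in~\eqref{eq:printed} and~\eqref{eq:correct} are
\[
 j^\perp(x,x)=\norm{k_x^\perp}^2\qquad\text{and}\qquad\dimeff(\Ha)=\E[j^\perp(X,X)],\qquad X\sim\mu.
\]
These definitions are all that~\eqref{eq:correct} requires. The following lemma identifies $\dimeff(\Ha)$ with the other expressions for it in~\cite[Theorem 5]{E21}.

We use a textbook fact about Hilbert--Schmidt operators. If $A$ is an integral operator on $L_2(\mu)$ with kernel $a\in L_2(\mu\otimes\mu)$, then $A$ is compact and $\sum_\alpha\norm{Ae_\alpha}^2=\iint a^2\dd\mu\dd\mu$ for every orthonormal basis $\{e_\alpha\}$. In particular, the positive operator $T_k$ with kernel $k$ has an orthonormal eigenbasis $\{\tilde e_\alpha\}$, with eigenvalues $\lambda_\alpha\in[0,M_k]$.

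\begin{lemma}\label{lem:dim}
We have $\O T_k=T_k\O$ and $\O k_y\in\Hs$ for every $y$. Moreover,
\[
 \dimeff(\Ha)=\sum_\alpha\lambda_\alpha^2\norm{\tilde e_\alpha^\perp}^2=\tr(T_k^2)-\tr((\O T_k)^2),
\]
and this number is positive if $\H$ contains a function that is not invariant.
\end{lemma}
\begin{proof}
By Fubini, $\O T_k$ has kernel $(x,y)\mapsto\O k_y(x)$, and~\eqref{eq:switch} says that this kernel is symmetric. So $\O T_k$ equals its adjoint $T_k\O$. The operator $(\id-\O)T_k$ has kernel $k_y^\perp(x)$, whence
\[
 \dimeff(\Ha)=\sum_\alpha\lambda_\alpha^2\norm{\tilde e_\alpha^\perp}^2
 =\sum_\alpha\bigl(\norm{T_k\tilde e_\alpha}^2-\norm{\O T_k\tilde e_\alpha}^2\bigr)
 =\tr(T_k^2)-\tr((\O T_k)^2).
\]
The functional $h\mapsto\O h(y)$ is bounded on $\H$. Its Riesz representer takes the value $\O k_x(y)=\O k_y(x)$ at $x$, so $\O k_y\in\Hs$. It follows that the symmetric function $k_y^\perp(x)$ is continuous in each variable. If $\dimeff(\Ha)=0$, it vanishes almost everywhere, and hence everywhere, by full support applied to one variable at a time. Then every $k_y$ is invariant, and so is every $h\in\H$.
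\end{proof}

\section{Generalisation}
\subsection{Kernel Ridge Regression}\label{sec:krr}
Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $Y_i=f^*(X_i)+\xi_i$, where $f^*$ is bounded, measurable and invariant. The $\xi_i$ are independent of one another and of the inputs, with mean $0$ and variance $\sigma^2<\infty$. For $\rho>0$, the minimiser over $\H$ of $C(h)=\sum_i(h(X_i)-Y_i)^2+\rho\norm{h}_\H^2$ is
\begin{equation}\label{eq:krr}
 f=\sum_{i=1}^n\alpha_ik_{X_i},\qquad\alpha=(K+\rho I)^{-1}\bm Y,\qquad K_{il}=k(X_i,X_l).
\end{equation}
Indeed, $Y_i-f(X_i)=\rho\alpha_i$, so $C(f+h)-C(f)=\sum_ih(X_i)^2+\rho\norm{h}_\H^2$. The feature average $\bar f=\O f$ lies in $\Hs$ by Lemma~\ref{lem:dim}. We write $f_0$ for the predictor trained on the same inputs with the noiseless labels $f^*(X_i)$.

\subsection{Generalisation Gap}
Under squared loss, the test errors of two predictors $h$ and $h'$ differ by $\Delta(h,h')=\norm{h-f^*}^2-\norm{h'-f^*}^2$. By Lemma~\ref{lem:pyth},
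\begin{equation}\label{eq:gap}
 \Delta(f,\bar f)=\norm{f^\perp}^2\qquad\text{and}\qquad
 \EE:=\E[\Delta(f_0,\O f_0)]=\E\norm{f_0^\perp}^2\ge0.
\end{equation}

\subsection{Benefit of Feature Averaging}
\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:krr},
\[
 \E[\Delta(f,\bar f)]\ge\EE+\frac{\sigma^2\dimeff(\Ha)}{(\sqrt nM_k+\rho/\sqrt n)^2}.
\]
\end{theorem}
\begin{proof}
Fix the inputs and a test point $x$. Put $v=(k_{X_i}^\perp(x))_{i=1}^n$ and $w=(K+\rho I)^{-1}v$. By~\eqref{eq:krr},
\[
 f^\perp(x)=w^\top\bm Y=f_0^\perp(x)+w^\top\bm\xi.
\]
By Cauchy--Schwarz, each coordinate of $Kw$ has absolute value at most $\sqrt nM_k|w|$, so $|v|=|Kw+\rho w|\le(nM_k+\rho)|w|$. Averaging over the noise therefore gives
\begin{equation}\label{eq:pointwise}
 \E_{\bm\xi}[f^\perp(x)^2]=f_0^\perp(x)^2+\sigma^2|w|^2
 \ge f_0^\perp(x)^2+\frac{\sigma^2}{(nM_k+\rho)^2}\sum_{i=1}^nk_{X_i}^\perp(x)^2.
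\end{equation}
Integrate over $x$ and the inputs. Each of the $n$ summands integrates to $\dimeff(\Ha)$, and~\eqref{eq:gap} identifies the other two terms.
\end{proof}

By Lemma~\ref{lem:dim}, the benefit is strict as soon as $\sigma>0$ and $\H$ contains a function that is not invariant.

\subsection{The Target Term}
Two points suffice to refute~\eqref{eq:printed}. Let $\G=\{\pm1\}$ act by multiplication on $\X=\{\pm1\}$, with $\mu$ uniform. Take $k(x,y)=(1+xy)/2$, $f^*=1$, $\sigma=0$, $\rho=1$ and $n=3$. Then $M_k=1$, $j^\perp(x,x)=1/4$ and $f(x)=N_x/(N_x+1)$, where $N_x$ counts the inputs equal to $x$. The inputs split $3$--$0$ with probability $1/4$ and $2$--$1$ otherwise, so
\[
 \E[\Delta(f,\bar f)]=\frac14\Bigl(\frac38\Bigr)^2+\frac34\Bigl(\frac1{12}\Bigr)^2=\frac{31}{768}.
\]
The right side of~\eqref{eq:printed} is $3/64=36/768$.

The step that fails in~\cite{E21} is $u^\top AJAu\ge\lambda_{\min}(A)^2u^\top Ju$, with $A=(K+\rho I)^{-1}$ and $J$ positive semidefinite. The vector $Au$ can lie in the null space of $J$ when $u$ does not. The next result uses this to show that neither a change of constants nor the presence of noise repairs the statement.

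\begin{proposition}\label{prop:optimal}
Fix $n\ge2$, positive numbers $\rho,M,\sigma$, and $a,b\ge0$. The inequality
\begin{equation}\label{eq:ab}
 \E[\Delta(f,\bar f)]\ge a\,\E[f^*(X)^2j^\perp(X,X)]+b\,\sigma^2\dimeff(\Ha)
\end{equation}
holds for every problem as in Sections~\ref{sec:setup} and~\ref{sec:krr} with $M_k=M$ if and only if $a=0$ and $b\le n/(nM+\rho)^2$.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity we give two examples. In both, $\G=\{\pm1\}$ acts by multiplication and $k(gx,y)=k(x,gy)$, so~\eqref{eq:switch} holds.

First let $\X=\{\pm1\}$ with $\mu$ uniform, $k(x,y)=Mxy$ and $f^*=0$. Then $\dimeff(\Ha)=M^2$ and $f(x)=f^\perp(x)=Mx\sum_iX_i\xi_i/(nM+\rho)$. Hence $\E[\Delta(f,\bar f)]=n\sigma^2M^2/(nM+\rho)^2$, which forces the bound on $b$.

Next let $\X=\{-1,0,1\}$ with $\mu(\{1\})=\mu(\{-1\})=\epsilon/2$, where $0<\epsilon<1$. Put $c=M/2$ and
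\[
 k(x,y)=c(1+xy),\qquad f^*(\pm1)=(n-1)c,\qquad f^*(0)=(n-1)c+\rho.
\]
Then $k_y^\perp(x)=cxy$. Writing $f_0=\sum_i\alpha_ik_{X_i}$, we obtain
\[
 \E[f^*(X)^2j^\perp(X,X)]=(n-1)^2c^4\epsilon^2
 \qquad\text{and}\qquad
 \norm{f_0^\perp}^2=c^2\epsilon\Bigl(\sum_i\alpha_iX_i\Bigr)^2.
\]
The last sum vanishes if all inputs are $0$. It also vanishes if exactly one input $X_i$ is non-zero, because the system $(K+\rho I)\alpha=(f^*(X_l))_l$ is then solved by $\alpha_i=0$ and $\alpha_l=1$ for $l\ne i$. The remaining samples have total probability at most $\binom n2\epsilon^2$, and on each of them the sum has a value that does not depend on $\epsilon$. Therefore $\EE=O(\epsilon^3)$.

If $a>0$, we can thus choose $\epsilon$ with $\EE<a\,\E[f^*(X)^2j^\perp(X,X)]$. Replacing $f^*$ by $tf^*$ multiplies both sides by $t^2$. It leaves $\E[\Delta(f,\bar f)]-\EE$ unchanged, by the equality in~\eqref{eq:pointwise}. So~\eqref{eq:ab} fails for large $t$.
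\end{proof}

For $n\ge2$, then, Theorem~\ref{thm:main} implies every universally valid inequality of the printed form. Two consequences of~\eqref{eq:printed} that involve the target are nevertheless true.

\begin{proposition}\label{prop:survives}
Inequality~\eqref{eq:printed} holds for $n=1$. For every $n$, if its right side is positive then so is its left side, even when $\sigma=0$.
\end{proposition}
\begin{proof}
For $n=1$ we have $\norm{f^\perp}^2=Y_1^2j^\perp(X_1,X_1)/(k(X_1,X_1)+\rho)^2$. Bound $k(X_1,X_1)$ by $M_k$ and take expectations.

For the second claim, by Theorem~\ref{thm:main} it suffices to show that $\EE=0$ forces $f^*(x)^2j^\perp(x,x)=0$ almost everywhere. Since the functions in $\H$ are continuous, the $k_x$ with $x$ in a countable dense set span a dense subspace, so $\H$ is separable. The map $z(x)=(k_x,f^*(x))\in\H\times\R$ is then measurable, because each $x\mapsto\norm{k_x-h}_\H^2$ is. By separability, the support $S$ of the law of $z(X)$ has full measure.

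By~\eqref{eq:krr} and $K_{il}=\inner{k_{X_i}}{k_{X_l}}_\H$, we have $\norm{f_0^\perp}^2=F(z(X_1),\dots,z(X_n))$ for a continuous function $F\ge0$ on $(\H\times\R)^n$. If $\EE=0$, then $F$ vanishes on $S^n$. In particular, for almost every $x$,
\[
 0=F(z(x),\dots,z(x))=\frac{n^2f^*(x)^2j^\perp(x,x)}{(nk(x,x)+\rho)^2}.\qedhere
\]
\end{proof}

\subsection{A Spectral Refinement}
The constant in Theorem~\ref{thm:main} is optimal as a function of $n$, $\rho$ and $M_k$. It can be improved given more information about the kernel, by testing the predictor against eigenfunctions in place of points. By Lemma~\ref{lem:dim}, $(\id-\O)T_k$ is a positive compact operator. Its non-zero eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ are at most $M_k$ and satisfy $\sum_r\gamma_r^2=\dimeff(\Ha)$.

\begin{theorem}\label{thm:spectral}
In the setting of Theorem~\ref{thm:main},
\[
 \E[\Delta(f,\bar f)]\ge\EE+\sigma^2\sum_r\frac{n\gamma_r^2}{(M_k+(n-1)\gamma_r+\rho)^2}.
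\]
\end{theorem}
\begin{proof}
Let $\psi_r$ be corresponding orthonormal eigenfunctions, so that $\O\psi_r=0$ and $T_k\psi_r=\gamma_r\psi_r$. The equality in~\eqref{eq:pointwise} and Bessel's inequality give
\[
 \E[\Delta(f,\bar f)]-\EE=\E\norm{(f-f_0)^\perp}^2\ge\sum_r\E[\inner{f-f_0}{\psi_r}^2].
\]
Fix $r$, and put $v=(\psi_r(X_i))_{i=1}^n$ and $c=M_k+(n-1)\gamma_r+\rho$. Almost surely $\inner{k_{X_i}}{\psi_r}=\gamma_rv_i$, so the $r$th term equals $\sigma^2\gamma_r^2\,\E[v^\top(K+\rho I)^{-2}v]$. We have $\E|v|^2=n$ and, separating diagonal from off-diagonal entries,
\[
 \E[v^\top(K+\rho I)v]=n\E[k(X,X)\psi_r(X)^2]+n(n-1)\gamma_r+n\rho\le nc.
\]
By convexity, $t^{-2}\ge3c^{-2}-2c^{-3}t$ for $t>0$. Applying this to the eigenvalues of $K+\rho I$ gives $\E[v^\top(K+\rho I)^{-2}v]\ge3n/c^2-2n/c^2=n/c^2$.
\end{proof}

Since $\E[f^*(X)^2j^\perp(X,X)]\le\norm{f^*}_\infty^2\dimeff(\Ha)$, it follows that~\eqref{eq:printed} holds as printed whenever $\sigma>0$ and
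\[
 1+\frac{\norm{f^*}_\infty^2}{\sigma^2}\le\left(\frac{nM_k+\rho}{M_k+(n-1)\gamma_1+\rho}\right)^2.
\]

As an illustration, take the linear kernel on the unit sphere of $\R^d$, with $\mu$ uniform and $\G$ acting orthogonally. Let $m$ be the codimension of the space of vectors fixed by $\G$. There are $m$ eigenvalues $\gamma_r$, all equal to $1/d$. The noise terms in Theorems~\ref{thm:main} and~\ref{thm:spectral} are respectively
\[
 \frac{\sigma^2nm}{d^2(n+\rho)^2}\qquad\text{and}\qquad\frac{\sigma^2nm}{(n-1+d+d\rho)^2},
\]
so the refinement gains a factor tending to $d^2$ as $n\to\infty$.

\section{Related Work}
The identity~\eqref{eq:gap} is due to Elesedy and Zaidi~\cite{EZ}. The setting, the effective dimension and the noise term come from~\cite{E21}. The corrected inequality~\eqref{eq:correct} belongs to Elesedy's thesis~\cite{E23}, where it is already stated without assumption~\eqref{eq:switch}. We claim neither that statement nor the discovery that~\cite{E21} contains an error.

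Our proof shares two ingredients with~\cite{E21}: the separation of signal from noise, and the bound $nM_k$ on the norm of $K$. In~\cite{E21} the test point is integrated out first. This produces a second Gram matrix $J^\perp$ and the quantity $\tr(J^\perp(K+\rho I)^{-2})$, which is bounded by a trace inequality. The result is evaluated by eigenfunction series, which rest on the decomposition of $\H$ and its eight supporting results. Estimating before integrating removes the second matrix, the trace inequality, the series and the decomposition. This comparison of steps is with~\cite{E21}; for~\cite{E23} we have relied on the statement in its overview.

Writing the variance of a linear smoother at a point as $\sigma^2|w|^2$ is classical. For kernel ridge regression, Li, Zhang and Lin~\cite[Appendix B.3]{LZL} use the integrated form of this identity to bound the variance from below. Cheng et al.~\cite{Cheng} give high-probability spectral lower bounds on the variance for kernels of finite rank. The use of convexity to replace a random matrix by its mean, as in Theorem~\ref{thm:spectral}, is also an established technique. See Opper and Vivarelli~\cite{OV} for Gaussian processes, and Mourtada and Rosasco~\cite[Lemma 2]{MR} for ridge regression.

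Mei, Misiakiewicz and Montanari~\cite{MMM}, Bietti, Venturi and Bruna~\cite{BVB}, and Tahmasebi and Jegelka~\cite{TJ} quantify the gain from training with an invariant kernel, under geometric assumptions on the input space. The bounds here concern averaging after training and hold at every sample size.

\section{Discussion}
Feature averaging helps because each noisy label feeds into the non-invariant part of the predictor. These contributions are uncorrelated, so their variances add, and~\eqref{eq:pointwise} bounds their sum. The contributions of the target can cancel one another, and Proposition~\ref{prop:optimal} shows that the cancellation can be almost complete. An explicit lower bound on $\EE$ must therefore use more than $n$, $\rho$, $M_k$ and $\E[f^*(X)^2j^\perp(X,X)]$. We have not found a comparably simple bound of that kind.

\end{document}
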